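# The Complexity of Optimal Dominant-Strategy Auctions for Two Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Myerson's auction sells one item optimally to independent bidders, runs in polynomial time, and makes truthful bidding a dominant strategy. We show that a second item makes this problem provably intractable. Deciding whether a randomized dominant-strategy auction of two items can reach a given revenue is **EXP-complete**. This holds for additive bidders whose values are mutually independent, with finite rational distributions. The number of bidders is part of the input, and their distributions differ. Running an optimal auction is also EXP-hard. So on inputs of length $n$, deterministic algorithms need time $2^{n^{\Omega(1)}}$, with no complexity assumption. The previous lower bound was #P-hardness.

If a bidder's two values may be correlated with each other, while different bidders remain independent, then approximating the optimal revenue within a factor $1-1/\mathrm{poly}(n)$ is PSPACE-hard. In that setting there is no FPTAS unless P = PSPACE. In both settings the optimal *Bayesian* auction is known to be computable in polynomial time. Our proofs construct a dual flow whose complementary slackness conditions carry out an arbitrary computation across the bid profiles.

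## 1 Introduction

Myerson's optimal single-item auction [15] is efficiently computable for any number of independent bidders, and it is dominant-strategy incentive compatible (DSIC). How much of this survives with several items is a basic question of mechanism design.

Daskalakis, Deckelbaum and Tzamos [7] showed that the multi-item problem is #P-hard, already for one additive bidder with independent values. Their reduction needs many items. With a fixed number of items, each bidder has only polynomially many types, and the optimal Bayesian incentive compatible (BIC) auction can be found in polynomial time [1, 2]. These algorithms give up dominant strategies, however.

This leaves the smallest extension of Myerson's problem: keep his bidders and his incentive guarantee, and add one item. Liu, Liu and Wang [13] recently proved this problem #P-hard. The known general algorithm solves a linear program with variables for every bid profile, and takes exponential time. We show that exponential time is necessary.

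**Theorem 1.** *Consider two items and additive bidders whose values are mutually independent, with finite rational distributions.*

1. *It is EXP-complete, under polynomial-time many-one reductions, to decide whether some DSIC, ex-post individually rational, randomized auction has expected revenue at least a given rational.*
2. *For every language $L\in\mathrm{EXP}$ there are polynomial-time computable maps from lengths $1^\nu$ to instances $I_\nu$, and from strings $\mathsf x\in\{0,1\}^\nu$ to bid profiles $v(\mathsf x)$ of $I_\nu$, with the following property. At $v(\mathsf x)$, every optimal auction for $I_\nu$ gives item 1 to a designated bidder with probability $1/4$ if $\mathsf x\in L$, and with probability $0$ otherwise.*

*Both statements hold even if all bidders but one have at most three possible values per item.*

The theorem determines the complexity of the problem exactly. Since P ≠ EXP, it also separates dominant-strategy from Bayesian auction design unconditionally.

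### 1.1 The Optimal Auction Problem

**Input:** For each bidder, a list of types $t=(x,y)\in\mathbb Q^2_{\ge0}$ with rational probabilities. Here $x$ and $y$ are her values for items 1 and 2. Bidders are additive, quasi-linear and independent. In Theorem 1 each bidder's distribution is also a product over the two items.

**Desired Output:** A randomized auction of maximum expected revenue, subject to two conditions. Whatever the others bid, truthful bidding maximizes a bidder's expected utility, and this utility is nonnegative. By the revelation principle, this covers auctions of any format that are played in dominant strategies.

Following [7], a solution may use any encoding. It consists of an algorithm $\mathcal C$ that encodes an optimal auction, and an algorithm $\mathcal S$ that samples its outcome at a given profile.

**Corollary 1.** *In the setting of Theorem 1:*

- *(a) A deterministic algorithm that evaluates the allocation probabilities of some optimal auction, with error below $1/8$, needs time $2^{n^{\Omega(1)}}$ for infinitely many input lengths $n$.*
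- *(b) If $\mathcal C$ and $\mathcal S$ run in expected polynomial time, then ZPP = EXP.*
- *(c) If $\mathcal S$ runs in expected polynomial time on encodings of polynomial length, then EXP ⊆ P/poly, however long $\mathcal C$ takes.*

*Proof.* Part (a) follows from Theorem 1(2) and the time hierarchy theorem. For (b), run both algorithms with a polynomial cutoff, and accept if the designated bidder receives item 1. This gives EXP ⊆ RP, and EXP is closed under complement. For (c), take the encoding for $I_\nu$ as advice. ∎

### 1.2 Techniques

A DSIC auction offers each bidder a menu that depends only on the other bids. We use this restriction to move information between bid profiles.

One bidder, the *controller*, has many types. Her menus that satisfy complementary slackness encode the points of a polytope of our choice. The other bidders are *helpers*. Each helper buys the two items in a particular ratio, and some helpers also hold one private bit. Thus the auction selects a point of the polytope for each assignment of the bits.

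The supply must be exhausted, so the helpers take whatever the controller leaves. A helper's menu cannot depend on her own bit. This ties together the points selected at neighboring assignments.

The second item lets us choose which coordinates are tied. The shadow prices of the two items lie on a convex polygon with one edge per helper. The controller's type selects a point of the polygon, and thereby selects the helpers with whom she shares the supply.

- Section 3 shows that a linear program with such ties on the hypercube is EXP-hard.
- Section 4 constructs the controller and characterizes her tight menus.
- Section 5 constructs the helpers, makes all values independent, and proves Theorem 1.
- Section 6 uses different helpers to obtain hardness of approximation.

### 1.3 Related Work

The closest result is that of Liu, Liu and Wang [13]. They prove #P-hardness for two items even when all values are identically distributed, a restriction that our instances do not satisfy. Their reduction also exploits competition for supply, bidders who take the items in a nearly fixed ratio, and rare high values that make allocation costly.

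The DSIC problem is tractable with a constant number of bidders and explicit types [6], and in symmetric settings with few types [8]. Yao [20] solved the case of two items with i.i.d. two-point values. Revenue gaps between BIC and DSIC are studied in [20, 21]. Other lower bounds use many items [4, 7], or correlated bidders and deterministic auctions [16]; for the latter setting with randomization, see [9]. For one additive bidder with independent values, Lin, Shi and Xie [12] give an efficient polynomial-time approximation scheme.

We use the flow duality of Cai, Devanur and Weinberg [3]. As in [7], we first specify a dual solution and then read the optimal auctions from complementary slackness. Choosing a prior to make given menus optimal is in the spirit of Manelli and Vincent [14]. Our hypercube program is a linear-programming form of succinct circuit evaluation [17], and its ties resemble the no-signaling constraints of [10, 11].

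### 1.4 Further Results and Discussion

The computation in Theorem 1 takes place on profiles of exponentially small probability, so that theorem says little about approximation. When a bidder's two values may be correlated, we can place the computation on typical profiles.

**Theorem 2.** *Consider two items and independent additive bidders, each with an explicitly listed, possibly correlated, distribution of her two values. There is a constant $\kappa$ such that approximating the optimal DSIC, ex-post individually rational revenue within a factor $1-n^{-\kappa}$ is PSPACE-hard, where $n$ is the input length. Hence there is no FPTAS unless P = PSPACE.*

This is the input model in which [1, 2] solve the Bayesian problem in polynomial time. We do not prove Theorem 2 for values that are also independent across items.

## 2 Preliminaries

A *menu* assigns to each type $t$ of a bidder an allocation $q(t)\in\mathbb R^2_{\ge0}$ and a utility $u(t)$. The payment is $t\cdot q(t)-u(t)$. The *entry* of $t$ is the affine function $\ell_t(t')=u(t)+(t'-t)\cdot q(t)$. A menu must satisfy
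$$(t'\to t):\quad u(t')\ge \ell_t(t'),\qquad\qquad (t\to\varnothing):\quad u(t)\ge0 .$$
Note that
$$\mathrm{slack}(t'\to t)+\mathrm{slack}(t\to t')=(t'-t)\cdot\big(q(t')-q(t)\big).\tag{1}$$
So types with the same allocation have the same entry, and $q_1$ is nondecreasing along horizontal lines.

An *auction* specifies a menu for each bidder $i$ and each *context* $v_{-i}$, such that $\sum_i q_i(v)\le(1,S)$ at every profile $v$. Our problem has $S=1$. Any rational $S>0$ is equivalent: divide the amounts of item 2 by $S$ and multiply its values by $S$. Revenue maximization is a linear program of exponential size, so the optimum is attained and the decision problem is in EXP.

We describe distributions by unnormalized masses $f(t)>0$. A *flow* assigns a number $\lambda\ge0$ to each constraint so that the outflow of every type $t$ equals $f(t)$ plus its inflow. Its *virtual values* are
$$\Phi(t)=t-\frac1{f(t)}\sum_{t'}\lambda(t'\to t)\,(t'-t).$$
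The *slack* of a menu is the $\lambda$-weighted sum of its constraint slacks, divided by $\sum_t f(t)$. A menu is *tight* if its slack is zero. The zero menu is always tight.

**Lemma 1** (cf. [3]). *Fix a flow for every bidder and context. Fix prices $\rho(v)\in\mathbb R^2_{>0}$ with $\rho(v)\ge\Phi_i(v)$ for all $i$ and $v$, and let $R=\mathbb E[\rho\cdot(1,S)]$. Every auction satisfies*
$$R-\mathrm{Rev}=\mathbb E\Big[\sum_i\mathrm{slack}_i+\sum_i(\rho-\Phi_i)\cdot q_i+\rho\cdot\Big((1,S)-\sum_iq_i\Big)\Big].\tag{2}$$
*Hence $\mathrm{Rev}\le R$. Equality holds exactly when all menus are tight, both items are always fully allocated, and each item goes only to bidders whose virtual value for it equals its price.*

*Proof.* Add the $\lambda$-weighted slacks to $\sum_t f(t)(t\cdot q(t)-u(t))$. The utilities cancel by flow conservation, leaving $\sum_t f(t)\Phi(t)\cdot q(t)$. Normalize, average over contexts, sum over bidders, and subtract from $R$. ∎

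**Remark.** In the auctions we construct, each payment lies between zero and the expected value received. It can therefore be charged in proportion to the realized value. So our lower bounds also hold if payments must be nonnegative and individual rationality must hold for every outcome of the coins.

## 3 A Linear Program on the Hypercube

For $m\in\{0,1\}^d$, let $m^c$ denote $m$ with bit $c$ flipped. A function $F$ *ignores* bit $c$ if $F(m)=F(m^c)$ for all $m$.

**Definition (CubeLP).** An instance lists rational linear inequalities in a vector $\xi$ and the bits $m$, together with some pairs $(k,c)$. A *solution* assigns to each $m\in\{0,1\}^d$ a vector $\xi(m)$ with entries in $[0,1]$. The inequalities must hold at every $m$, and $\xi_k$ must ignore bit $c$ for every listed pair.

The *violation* of a candidate solution is the sum of the amounts by which its linear conditions fail at $m$, averaged over uniform $m$.

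### 3.1 Hardness of CubeLP

**Lemma 2.** *Let $L\in\mathrm{EXP}$. From $1^\nu$ one can construct in polynomial time a solvable CubeLP instance with a variable $\xi_{\rm out}$. From $\mathsf x\in\{0,1\}^\nu$ one can compute in polynomial time a point $m(\mathsf x)$ at which every solution has $\xi_{\rm out}=\mathbf 1[\mathsf x\in L]$. Consequently, solvability of CubeLP is EXP-hard.*

*Proof.* Apply the tableau construction to a machine for $L$, once for each input of length $\nu$. This gives one acyclic circuit of constant gates and NAND gates, named by strings of polynomial length. The kind and inputs of a gate are computable from its name in polynomial time. Unused names denote constant gates.

For Boolean $a,b$ and $z\in[0,1]$, the inequalities
$$z\ge1-a,\qquad z\ge1-b,\qquad z\le2-a-b\tag{3}$$
force $z=\mathrm{NAND}(a,b)$. So polynomially many auxiliary variables can force a variable to equal any polynomial-time predicate $P(m)$. An inequality that can fail by at most 1 is made conditional on $P$ by relaxing it by $1-P$.

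Let $m$ consist of three gate names $G_1,G_2,G_3$. Take variables $\xi_1,\xi_2,\xi_3$, where $\xi_i$ ignores all bits outside $G_i$. Impose the following conditions.

- If $G_1=G_i$, then $\xi_1=\xi_i$.
- If $G_1$ is a constant gate, then $\xi_1$ equals that constant.
- If $G_1=\mathrm{NAND}(G_2,G_3)$, then (3) holds for $(z,a,b)=(\xi_1,\xi_2,\xi_3)$.

The true gate values form a solution. Conversely, in any solution the three variables define the same function of a gate name, and induction on depth shows that it is the gate's value. Put $\xi_{\rm out}=\xi_1$, and let $m(\mathsf x)$ name the output gate for $\mathsf x$ three times.

For the last claim, add the inequality $\xi_{\rm out}\ge1-\mathrm{dist}(m,m(\mathsf x))$. Hamming distance from a fixed point is affine in $m$. ∎

### 3.2 A Normal Form

An auction cannot refer to the bits directly, so we eliminate them. Fix rationals $\varepsilon_1,\dots,\varepsilon_d\in(0,1)$. Call $F$ *$c$-scaled* if $F(m)=\varepsilon_cF(m^c)$ whenever $m_c=1$.

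A *normal system* has unknowns $w_1(m),\dots,w_N(m)\ge0$ and two kinds of conditions.

- **(N1)** At every $m$, $\ \sum_kw_k=\tfrac12$ and $\sum_kb_{ck}w_k=e_c$ for $c=1,\dots,C$.
- **(N2)** For $c\le d$ and $0\le r<N$, the tail sum $Z_{cr}=\sum_{k>r}b_{ck}w_k$ is $c$-scaled.

We require that $|b_{ck}|,|e_c|\le1$, that $C>d$, and that equation $C$ reads $0=0$. We also require that $w\ge0$ and (N1) imply $Z_{cr}\ge0$ for all $c\le C$ and all $r$.

**Lemma 3.** *A CubeLP instance with a distinguished variable $\xi_{\rm out}$ can be converted in polynomial time to a normal system, with $N$ and $C$ independent of the $\varepsilon_c$. Solutions correspond one to one, with $w_N=\xi_{\rm out}/4$.*

*If all $\varepsilon_c=1/2$ and the instance has polynomially bounded integer coefficients, then any $w\ge0$ of violation $\eta$ yields a candidate $\xi$, with entries in $[0,1]$, of violation at most $\mathrm{poly}\cdot\eta$.*

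*Proof.* For each bit $c$, add a variable $a_c\in[\varepsilon_c,1]$ and declare it $c$-scaled. This forces $a_c=\varepsilon_c^{m_c}$.

For each listed pair $(k,c)$, add a variable $\xi'\in[0,1]$ with
$$|\xi'-\xi_k|\le m_c,\qquad |\xi'-\varepsilon_c\xi_k|\le1-m_c .$$
Then $\xi'=\varepsilon_c^{m_c}\xi_k$, so $\xi_k$ ignores bit $c$ exactly when $\xi'$ is $c$-scaled. Declare $\xi'$ to be $c$-scaled and drop the pair. Now replace $m_c$ everywhere by $(1-a_c)/(1-\varepsilon_c)$.

For each $c\le d$, add a variable equal to the sum of the variables declared $c$-scaled, and number these $d$ variables first. Its definition is equation $c$, with coefficient $-1$ on it and $+1$ on the summands. Each tail sum of this equation is either zero or a sum of nonnegative variables. Taking differences of tail sums shows that (N2) is equivalent to the declarations.

Turn all remaining inequalities into equations using nonnegative slack variables. All variables are bounded, so divide them by a common constant to make their sum at most $1/4$. Add $w_N=\xi_{\rm out}/4$, and a filler variable that brings the sum to $1/2$. To each equation $c>d$, add a multiple of $\sum_kw_k=1/2$ that makes its coefficients nonnegative, and scale it down. Finally append $0=0$.

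For the last claim, note that each deduction above uses conditions only at $m$ and its neighbors. Under the stated assumptions, all multipliers are polynomially bounded. Undo the rescaling and truncate the entries to $[0,1]$. ∎

## 4 The Controller and Her Tight Menus

Fix a normal system. Put
$$T=(2C+1)N+C(3C+2),\qquad g=\frac1{100(C+1)NT},\qquad \alpha_c=1+3cg .$$
We will choose $\varepsilon_c\in[g,1)$. This is not circular, since $g$ depends only on $N$ and $C$.

### 4.1 Types and Prices

For $1\le c\le C$, let $\theta_{c0}=-3c-2e_c$, and let $\theta_{ck}=3c+b_{ck}$ for $1\le k\le N$. Let $\theta_{0k}=0$. For $0\le c\le C$ and $0\le k\le N$, define
$$o_{ck}=(2C+1)k+\sum_{c'\le c}\theta_{c'k},\qquad p_{ck}=(x_{ck},y_c)=\big(c+\tfrac32+g\,o_{ck},\ C+4-c\big).$$
We have $|o_{ck}|\le T$ and $o_{c,k+1}-o_{ck}\ge1$. The $p_{ck}$ are the controller's *grid types*, and the $p_{cN}$ are her *top types*.

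There will be $J=2C+1$ helpers. Each buys a multiple $z$, her *level*, of a *direction* $D$.

- The *base helper* has direction $(1,1)$.
- For $1\le c\le C$, the *first helper of $c$* has direction $(1,\alpha_c)$, and the *second helper of $c$* has direction $(1,\alpha_c+g)$.
- For $c\le d$, the second helper of $c$ is a *memory helper*, whose type determines $m_c$. When $m_c=0$, her direction is instead $\chi\,(1,\alpha_c)+(0,g/\varepsilon_c)$. We use $\chi=0$ in Section 5 and $\chi=1$ in Section 6.

All other helpers are *plain*. Each helper has a *mean slope* $\bar s\in[1,1.01]$. For a plain helper it is the slope of her direction. For the memory helper of $c$ it will be a number in $[\alpha_c+g,\alpha_c+2g]$. Let $\alpha_c'$ be the mean slope of the second helper of $c$.

Let $\gamma(s)=C+1+5s-s^2$. At a price vector $\rho$, a helper's *deficit* is $\rho_1+\bar s\rho_2-\gamma(\bar s)$. She is *active* if it is zero. We use two identities:
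$$\rho_1+s\rho_2-\gamma(s)=(\rho_1+\rho_2-C-5)+(s-1)(\rho_2-4+s),\tag{4}$$
$$\rho_1+s\rho_2-\gamma(s)=(s-\alpha)(s-\alpha')\quad\text{if }\rho=(C+1+\alpha\alpha',\ 5-\alpha-\alpha').\tag{5}$$
Assign prices to the grid types as follows.

| Type $t$ | Price $\rho(t)$ | Active helpers |
|---|---|---|
| $p_{cN}$ | $p_{cN}$ | none |
| $p_{0r}$, $r<N$ | $(1,\ C+4)$ | the base helper |
| $p_{cr}$, $c\ge1$, $r<N$ | $(C+1+\alpha_c\alpha_c',\ 5-\alpha_c-\alpha_c')$ | the two helpers of $c$ |

Distinct mean slopes differ by at least $g$, and none lies strictly between $\alpha_c$ and $\alpha'_c$. So (4) and (5) verify the last column and show that every other deficit is at least $g^2$. All price coordinates lie in $[1,C+5]$.

### 4.2 The Flow

The *grid constraints* are $p_{c0}\to\varnothing$ and, for $0\le r<N$,
$$p_{c,r+1}\to p_{cr},\qquad p_{c-1,r}\to p_{cr},\qquad p_{c-1,r+1}\to p_{cr}.$$
The last two are present only for $c\ge1$.

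**Lemma 4.** *In polynomial time one can compute masses on the grid, with total $C+1$, and a flow supported exactly on the grid constraints, such that $\Phi(t)=\rho(t)$. All masses and positive flows are at least $g/8$.*

*Proof.* Top types receive no flow, so their virtual values are as required. For $r<N$, let $p_{cr}$ receive $Af(p_{cr})$ from $p_{c,r+1}$, and $A'f(p_{cr})$ from each of its other two senders.

The second coordinate of $\Phi=\rho$ gives $2A'=y_c-\rho_2$. Thus $A'=0$ for $c=0$, and $1\le2A'\le C+1$ otherwise. The sum of the two coordinates gives
$$x_{cr}+y_c-\rho_1-\rho_2=gA(o_{c,r+1}-o_{cr})+gA'(o_{c-1,r}+o_{c-1,r+1}-2o_{cr}),$$
where the last term is absent for $c=0$. The left side lies in $[0.48,0.52]$, and the last term has absolute value at most $0.02$. Hence $23(C+1)N\le A\le1/g$.

Send one unit from each $p_{c0}$ to $\varnothing$. Process the types by increasing $r$, and for equal $r$ by decreasing $c$. A type's outflow is known when it is reached. Set its mass to this outflow divided by $1+A+2A'$, or to the outflow itself for a top type. This triangular linear system gives flow conservation.

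The flow $p_{c,r+1}\to p_{cr}$ is at least a fraction $1-1/(2N)$ of the outflow of $p_{cr}$. So all outflows are at least $1/2$. Since $1+A+2A'\le2/g$, the lower bounds follow. ∎

### 4.3 From Solutions to Menus

We say that the controller's menu and the helpers' levels *clear* at her type $t$ if
$$q(t)+\sum_{j\text{ active at }\rho(t)}z_j(t,m)\,D_j(m)=(1,1).\tag{6}$$

**Lemma 5.** *Given a solution $w$ of the normal system, there are, for each $m$, a tight controller menu and levels in $[0,1/2]$ that clear at every grid type. The level of the memory helper of $c$ ignores bit $c$.*

*The menu extends to types $(x,y_c)$ with $x<x_{c0}$, which receive the zero entry, and with $x>x_{cN}$, which receive the common entry of the top types.*

*Proof.* Put $w_0=1/2$. Then (N1) gives
$$\sum_{k=0}^Nw_k=1,\qquad \sum_{k=0}^N\theta_{ck}w_k=0\quad\text{for all }c.\tag{7}$$
Let $h_{ck}$ be the affine function with gradient $(1,1+g\theta_{ck})$ that vanishes at $p_{ck}$. For $c\ge1$ we have $p_{ck}-p_{c-1,k}=(1+g\theta_{ck},-1)$, so $h_{ck}$ also vanishes at $p_{c-1,k}$. Therefore
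$$h_{ck}-h_{c-1,k}=g(\theta_{ck}-\theta_{c-1,k})(y-y_{c-1}).\tag{8}$$
By (7) and (8), the function $H=\sum_{k=0}^Nw_kh_{ck}$ has gradient $(1,1)$ and does not depend on $c$. Give $p_{cr}$ the entry
$$\ell_{cr}=\sum_{k\le r}w_kh_{ck}=H-\sum_{k>r}w_kh_{ck}.$$
Its gradient is nonnegative.

For $k\ge1$, $\theta_{ck}$ increases with $c$. So on the line $y=y_c$, (8) gives $h_{c'k}\ge h_{ck}$, and hence $\ell_{c'r}\le\ell_{cr}$, for all $c'$. On that line $\ell_{cr}=\sum_{k\le r}w_k(x-x_{ck})$. The best entry, counting the zero entry, thus yields $\sum_kw_k\max(0,x-x_{ck})$.

It follows that every type in the statement prefers its assigned entry. The constraints $p_{c0}\to\varnothing$ and $p_{c,r+1}\to p_{cr}$ are tight. The other grid constraints are tight because $\ell_{cr}=\ell_{c-1,r}$ on the line $y=y_{c-1}$.

Write $W_r=\sum_{k>r}w_k$. For $c\ge1$,
$$(1,1)-q(p_{cr})=W_r\,(1,\alpha_c)+Z_{cr}\,(0,g),\tag{9}$$
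and $0\le Z_{cr}\le W_r\le1/2$. If $c>d$ or $m_c=1$, give the first and second helpers of $c$ the levels $W_r-Z_{cr}$ and $Z_{cr}$. Otherwise give them $W_r-\chi\varepsilon_cZ_{cr}$ and $\varepsilon_cZ_{cr}$. These levels clear, and by (N2) the memory helper's level ignores her bit. At $p_{0r}$, give the base helper the level $W_r$. Top types receive $(1,1)$. ∎

### 4.4 From Menus to Solutions

We state the converse with an error term, which Section 6 will need.

**Lemma 6.** *Suppose that for each $m$ we have a controller menu and levels, where the level of the memory helper of $c$ ignores bit $c$. Suppose the grid constraints have slack at most $\delta(m)$, and (6) holds within $\delta(m)$ at every grid type. Then*
$$w_k(m)=q_1(p_{0k})-q_1(p_{0,k-1})\qquad(1\le k\le N)$$
*is nonnegative, and satisfies (N1) and (N2) at $m$ within $\mathrm{poly}(N,C)\cdot\big(\delta(m)+\sum_c\delta(m^c)\big)$.*

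*Proof.* Nonnegativity follows from (1). Fix $m$, and write $\approx$ for equality within $\mathrm{poly}(N,C)\,\delta(m)$. Let $\ell_{cr}$ be the entry of $p_{cr}$. Put $\ell_{c,-1}=0$ and $w_0=q_1(p_{00})$.

No helper is active at a top type, so $q(p_{cN})\approx(1,1)$. For $c\ge1$ and $r<N$, both $\ell_{cr}$ and $\ell_{c-1,r}$ are $\approx u$ at $p_{c-1,r}$ and at $p_{c-1,r+1}$. These points lie on a horizontal line, at least $g$ apart. Hence $q_1(p_{cr})\approx q_1(p_{0r})$ for all $c$ and $r$.

Now let $c\ge1$ and $0\le k\le N$. Both $\ell_{ck}$ and $\ell_{c,k-1}$ are $\approx u$ at $p_{ck}$ and at $p_{c-1,k}$. For $\ell_{cN}$ this follows from (1), and otherwise from the grid constraints. The gradient of their difference is thus nearly orthogonal to $(1+g\theta_{ck},-1)$, and its first coordinate is $\approx w_k$. So
$$\nabla(\ell_{ck}-\ell_{c,k-1})\approx w_k\,(1,\ 1+g\theta_{ck}).$$
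Summing over all $k$ gives (7) approximately. Its case $c=C$ gives $w_0\approx1/2$, and the other cases then give (N1). Summing over $k>r$ gives (9) approximately.

For $c\le d$, compare (9) with (6) and apply the functional $(a,b)\mapsto(b-\alpha_ca)/g$. This removes the first helper. If $z$ is the memory helper's level, we obtain $Z_{cr}\approx z$ when $m_c=1$, and $Z_{cr}\approx z/\varepsilon_c$ when $m_c=0$. Since $z$ ignores bit $c$, (N2) follows.

Throughout, errors are added polynomially many times and divided by $g$ only a bounded number of times. ∎

## 5 Proof of Theorem 1: Hardness of Optimal Auctions

Take $\chi=0$ and $\varepsilon_c=2g/(\alpha_c+g)$. With $s=\alpha_c+g$, the memory helper of $c$ then has direction $(1,s)$ when $m_c=1$ and $(0,s/2)$ when $m_c=0$. Set her mean slope to $\bar s=s+g=s(1+\varepsilon_c/2)$.

### 5.1 Making the Controller's Values Independent

Let $\omega=g/(200(C+1)^3)$. Give the value $x_{ck}$ weight $\omega^cf(p_{ck})$, and give $y_c$ weight $\omega^{-c}$. In the product distribution, $(x_{ck},y_{c'})$ has mass $\omega^{c-c'}f(p_{ck})$. So the grid types keep their masses.

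A new type with $c<c'$ lies *below* the grid: it has $x<x_{c'0}$ and $x+y<C+5$. Send its mass to $\varnothing$, and assign it the price $(C+5-y,\ y)$. This price dominates its virtual value. By (4), the base helper is active and all other deficits are positive.

A new type with $c>c'$ lies *above* the grid: it has $x>x_{c'N}$ and $x+y>C+6$. These types have total mass $\mu\le\omega C(C+1)$. Send their mass to $p_{0N}$, and lower the weight of $x_{0N}$ by $\mu$ to restore flow conservation. This does not change $\mu$, because types above the grid have $c\ge1$. The virtual value of $p_{0N}$ moves by less than $0.05$ in each coordinate. At $p_{0N}$ and at the types above the grid, let the price equal the virtual value. By (4), all deficits there are positive.

All prices lie in $(0,C+6]^2$. The extended menus of Lemma 5 are tight for the new flow. They clear at the new types too, if the base helper has level 1 at the types below the grid.

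### 5.2 Helpers with Independent Values

**Lemma 7.** *Consider a helper with direction $(1,s)$, taken at bit 1 if she has a bit. Let $s^+\ge s$ and $B\ge C+6$ be rational. There is a product distribution with at most $3\times2$ types. Its "low" types are $L_1$ and, for a memory helper, $L_0$, where the subscript is her bit. The other types are "high". For each $\rho\in(0,B]^2$ there is a flow with the following properties.*

1. *$\Phi(L_1)=(\gamma(\bar s)-\bar s\rho_2,\ \rho_2)$. Also $\Phi_1(L_0)<0$ and $\Phi_2(L_0)=\rho_2$. At each high type, $\Phi$ is affine in $\rho_2$ and lies in $(B,21B/g]^2$.*
2. *Call an allocation "standard at level $z$" if high types get $(1,s^+)$, and each low type gets $(0,s^+-s)$ plus $z$ times its direction. For each $z\in[0,1]$, some tight menu is standard at level $z$. Conversely, a tight menu that gives $(1,s^+)$ to all high types is standard at some level $z\ge0$.*

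*Proof.* Let $\Lambda=4B$. Write $(x,y)$ for the actual type $(\gamma(\bar s)+\Lambda x,\ \Lambda y/s)$. Measure item 2 in units of $s$, and utility in units of $\Lambda$. This preserves the menu constraints, and virtual values transform like types. Put $\pi=s\rho_2/\Lambda\in(0,\frac12)$ and $\beta=s^+/s-1$.

For a plain helper, each value is 4 or 5, with weights 1 and 2. The flow is given below. In both tables, the remaining outflow of each low type is positive and goes to $\varnothing$.

| Type | Mass | Inflow | $\Phi$ |
|---|---|---|---|
| $H_3=(5,5)$ | 4 | none | $(5,5)$ |
| $H_1=(5,4)$ | 2 | $2+\pi$ from $H_3$ | $(5,\ 3-\pi/2)$ |
| $H_2=(4,5)$ | 2 | $2-\pi$ from $H_3$ | $(3+\pi/2,\ 5)$ |
| $L_1=(4,4)$ | 1 | $4+\pi$ from $H_1$; $4-\pi$ from $H_2$ | $(-\pi,\ \pi)$ |

For a memory helper, put $\varepsilon=\varepsilon_c$, $a=3/\varepsilon$, $M=a+2+\varepsilon/2$ and $\zeta=(1+\varepsilon)(1-\pi)$. Her first value is $a$, $a+\frac12$ or $a+1$, with weights $\varepsilon,1,M$. Her second value is 2 or 3, with equal weights.

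| Type | Mass | Inflow | $\Phi$ |
|---|---|---|---|
| $H_3=(a+1,3)$ | $M$ | none | $(a+1,\ 3)$ |
| $H_4=(a+\frac12,3)$ | 1 | none | $(a+\frac12,\ 3)$ |
| $H_1=(a+1,2)$ | $M$ | $M$ from $H_3$ | $(a+1,\ 1)$ |
| $H_2=(a,3)$ | $\varepsilon$ | 1 from $H_4$; $\zeta$ from $H_1$ | $\big((\frac52-\zeta)/\varepsilon,\ 3+\zeta/\varepsilon\big)$ |
| $L_1=(a+\frac12,2)$ | 1 | $2M-\zeta$ from $H_1$; $2-\pi$ from $H_2$ | $(-\pi(1+\varepsilon/2),\ \pi)$ |
| $L_0=(a,2)$ | $\varepsilon$ | $\varepsilon(2-\pi)$ from $H_2$; 8 from $L_1$ | $(-1/\varepsilon,\ \pi)$ |

All high virtual values in the tables lie in $[\frac12,5/g]$. Since $0<\gamma(\bar s)<B$, returning to actual units gives property 1.

For property 2, let $(x',y')$ be a type's offset from the lowest type. The high types are exactly those with $x'+y'\ge1$, with equality at $H_1$ and $H_2$. Use the following entries, adding $\beta y'$ to each.

- Plain helper: $z(x'+y')$ for $L_1$, and $x'+y'-1+z$ for high types.
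- Memory helper: $zy'/2$ for $L_0$, $\ z(x'+y'-\frac12)$ for $L_1$, and $x'+y'-1+z/2$ for high types.

In both cases, the high entry minus the $L_1$ entry is $(1-z)(x'+y'-1)$. The $L_1$ entry minus the $L_0$ entry is $z(2x'+y'-1)/2$. This is zero at $L_1$ and $H_2$, and can be negative only at $L_0$. Low types have zero utility and high types have nonnegative utility. So these are tight menus, standard at level $z$.

Conversely, take a tight menu in which all high types get $(1,1+\beta)$. Low types have zero utility, and (1) gives $u(H_2)=u(H_1)+\beta$. Let $z=q_1(L_1)$.

For a plain helper, tightness gives $u(H_1)=z$ and $q_2(L_1)=u(H_2)=\beta+z$.

For a memory helper, tightness gives $u(H_1)=z/2$, and hence $u(H_2)=\beta+z/2$. The constraints $H_2\to L_1$, $H_2\to L_0$ and $L_1\to L_0$ then give $q_2(L_1)=\beta+z$, $q_2(L_0)=\beta+z/2$ and $q_1(L_0)=0$. ∎

### 5.3 The Dual Solution

Number the helpers by decreasing slope, $s_1>\dots>s_J=1$. Let the supply of item 2 be $S=s_0=s_1$. Build helper $j$ from Lemma 7 with
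$$s=s_j,\qquad s^+=s_{j-1},\qquad B=B_j=(C+6)(21/g)^{J-j}.$$

At a profile $v$, let $\rho^{J+1}$ be the price of the controller's type. For $j=J,\dots,1$, give helper $j$ the flow for $\rho^{j+1}$. Set $\rho^j=\Phi_j$ if she is high, and $\rho^j=\rho^{j+1}$ if she is low. Her flow depends only on the later helpers and the controller, so it is determined by her context.

By downward induction, $\rho^{j+1}\in(0,B_j]^2$ and $\rho^j\ge\rho^{j+1}$. All deficits therefore stay nonnegative, and property 1 gives $\rho^j\ge\Phi_j$. So Lemma 1 applies with $\rho(v)=\rho^1$.

If $j$ is the first high helper, then $\rho(v)=\Phi_j$, and both its coordinates exceed $B_j$. In that case no helper is active at $\rho(v)$. The later helpers and the controller have virtual values strictly below both prices.

The bound $R=\mathbb E[\rho^1]\cdot(1,S)$ is computable in polynomial time. Indeed, helper $j$'s type is independent of $\rho^{j+1}$, so $\mathbb E[\rho^j]$ is an explicit affine function of $\mathbb E[\rho^{j+1}]$. All numbers in the instance have polynomial bit length.

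### 5.4 Putting it All Together

**Lemma 8.** *Some auction earns $R$ if and only if the normal system is solvable. Every auction earning $R$ defines a solution $w$ with the following property. When all helpers are low, with bits $m$, and the controller has type $p_{0,N-1}$, the base helper gets item 1 with probability $w_N(m)$.*

*Proof.* Suppose the system is solvable, and define an auction as follows.

- The controller gets the zero menu if some helper is high. Otherwise she gets the menu of Lemma 5.
- Helper $j$ gets the zero menu if an earlier helper is high. Otherwise she gets a standard menu.
- The level of that menu is zero if a later helper is high, or if $j$ is inactive at the controller's price. Otherwise it is the level from Lemma 5 and Section 5.1.

No helper's level depends on her own type, and all menus are tight.

If all helpers are low, their fixed shares $(0,s_{j-1}-s_j)$ sum to $(0,S-1)$, and (6) allocates the remaining $(1,1)$. If $j$ is the first high helper, the earlier helpers take $(0,S-s_{j-1})$ and she takes $(1,s_{j-1})$. In both cases the supply is exactly exhausted, and each recipient's virtual value equals the item's price. By Lemma 1 the revenue is $R$.

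Conversely, suppose an auction earns $R$. We claim that whenever helpers $1,\dots,j-1$ are low, helper $j$'s menu is standard, with level zero unless she is active at $\rho^{j+1}$.

We use induction on $j$. Complete her context with any high type. The earlier helpers are then inactive, so by induction they take only their fixed shares. By Lemma 1, the later helpers and the controller take nothing, and the supply is exhausted. So helper $j$ gets $(1,s_{j-1})$, and Lemma 7 makes her menu standard. At type $L_1$ she gets $z$ units of item 1, and the price of that item exceeds her virtual value by her deficit. So $z>0$ requires her to be active. This proves the claim.

Hence (6) holds at every profile where all helpers are low. A memory helper's level is part of her menu, so it ignores her bit. Lemma 6 with $\delta=0$ now gives a solution $w$. At $p_{0,N-1}$ only the base helper is active, and she gets $1-q_1(p_{0,N-1})=w_N$ of item 1. ∎

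Lemmas 2, 3 and 8 prove EXP-hardness, and Section 2 gave membership in EXP. For part 2 of Theorem 1, use the solvable instance of Lemma 2, and let $v(\mathsf x)$ be the profile in Lemma 8 with bits $m(\mathsf x)$. There the base helper gets item 1 with probability $\xi_{\rm out}/4=\mathbf 1[\mathsf x\in L]/4$. ∎

## 6 Beyond Exact Optimization: Proof of Theorem 2

### 6.1 A Gap Version of CubeLP

We write the protocol for IP = PSPACE [18, 19] as a linear program. Interactive proofs were used for the inapproximability of stochastic problems in [5].

**Lemma 9.** *For CubeLP instances with polynomially bounded integer coefficients, it is PSPACE-hard to distinguish solvable instances from those in which every candidate with entries in $[0,1]$ has violation at least $1/\mathrm{poly}$.*

*Proof.* Take a quantified 3-CNF formula. By introducing innermost existential copies of its variables, linked in chains, assume that each variable occurs in at most five clauses.

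Shen's arithmetization [19] gives a polynomially long sequence of polynomials $P_0,P_1,\dots$, of individual degree at most 5. Here $P_0$ is the truth value of the formula, and the last polynomial is the product of the clause polynomials. Each $P_{k-1}$ equals $ab$, $a+b-ab$ or $(1-X)a+Xb$, where $a$ and $b$ are obtained from $P_k$ by setting a designated variable $X$ to 0 and to 1.

Extend the sequence by removing one clause factor at a time, until $P_K=1$. In these extra steps, designate a dummy variable. Work in a field $\mathbb F$ of characteristic two with $10K\le|\mathbb F|\le20K$.

Let $m$ encode coins $\sigma_1,\dots,\sigma_K\in\mathbb F$. Start at the zero point, and in step $k$ replace the designated coordinate by $\sigma_k$. Let $h_k^*$ be the restriction of $P_k$ to the line along which step $k$ moves. It does not depend on $\sigma_k$.

The rules above give efficiently computable functions $G_k(h,m)$, each reading at most three coins, such that $G_k(h_k^*,m)=h_{k-1}^*(\sigma_{k-1})$ for $k\ge2$. Also $G_1(h_1^*,m)=P_0$ and $h^*_K=1$.

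Introduce a variable $\xi_{k,h}$ for each $k$ and each univariate $h$ of degree at most 5. Require it to ignore the bits of $\sigma_k$. Impose $\sum_h\xi_{k,h}=1$ and $\xi_{K,1}=1$. For each $\phi\in\mathbb F$, impose
$$\sum_{h:\,G_k(h,m)=\phi}\xi_{k,h}=\sum_{h:\,h(\sigma_{k-1})=\phi}\xi_{k-1,h}.\tag{10}$$
For $k=1$, the right side means $\mathbf 1[\phi=1]$. The coefficients of (10) depend on $O(\log K)$ bits. So list (10) once for each setting of these bits, relaxed by the Hamming distance from that setting.

If the formula is true, then $\xi_{k,h}=\mathbf 1[h=h_k^*]$ is a solution.

Suppose it is false. Let $\xi$ have violation $\eta$, and put $E_k=\mathbb E\sum_{h\ne h_k^*}\xi_{k,h}$. Then $E_1\ge1-\eta$ and $E_K\le\eta$. For $k\ge2$, sum (10) over $\phi\ne h^*_{k-1}(\sigma_{k-1})$. On the right, replace each $\xi_{k-1,h}$ by its average over $\sigma_{k-1}$. This costs at most $\eta$ in total expectation. Distinct polynomials of degree at most 5 agree at no more than five points, so
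$$E_k\ge(1-5/|\mathbb F|)E_{k-1}-2\eta .$$
Hence $\eta\ge(1-\eta)/2-2K\eta$, which gives $\eta\ge1/(4K+3)$. ∎

Convert such an instance to a normal system with all $\varepsilon_c=1/2$. Use the controller of Section 4 with her grid types only, and take $\chi=1$ and $S=1$.

### 6.2 Helpers with Unbiased Bits

Each helper now has three low types. Her direction is $(1,s)$ at $Q_1$ and $Q_2$, and $(1,s')$ at $Q_3$. For a plain helper $s=s'$. For the memory helper of $c$, take $s=\alpha_c+2g$ and $s'=\alpha_c+g$, and let $m_c=1$ exactly at $Q_3$. The mean slope is $\bar s=(s+s')/2$.

Let $\Lambda=10(C+6)$, and let $\Gamma\ge100J$ be a parameter. Write $(x,y)$ for the actual type $(\gamma(\bar s)+\Lambda x,\ \Lambda y)$, and measure utility in units of $\Lambda$. The low types are
$$Q_2=(\tfrac32,\tfrac32),\qquad Q_1=Q_2+(-s,1),\qquad Q_3=Q_2+(s',-1).$$
Types $Q_1$ and $Q_2$ have mass 1, and $Q_3$ has mass 2. There are two rare high types, $H_1=Q_2+(\Gamma,0)$ and $H_2=Q_2+(0,\Gamma)$. Their masses are $(6+6\bar s-\frac72s)/\Gamma$ and $7/(2\Gamma)$.

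Given the controller's price $\rho$, put
$$\pi=\rho_2/\Lambda<\tfrac1{10},\qquad a=\tfrac32+\bar s\pi,\qquad b=\tfrac32-\pi,\qquad \mu=2b+a/s-\tfrac72\in[0.88,1].$$
Use the following flow, sending the remaining outflow of the low types to $\varnothing$.

| Type | Inflow |
|---|---|
| $Q_1$ | $\lambda_1=(b+a/s)/\Gamma$ from $H_2$; $\ a/s-1-\lambda_1$ from $Q_2$ |
| $Q_2$ | $(a+s\mu)/\Gamma$ from $H_1$; $\ (b-\mu)/\Gamma$ from $H_2$; $\ \mu$ from $Q_1$ |
| $Q_3$ | $\lambda_3=2(a+s'b)/\Gamma$ from $H_1$; $\ 2(b-1)-\lambda_3$ from $Q_2$ |

The outflows of $H_1$ and $H_2$ equal their masses. Each listed flow from a high type is at least $0.4/\Gamma$. Each positive flow from a low type, including each flow to $\varnothing$, is at least $0.4$. All three low types have virtual value $Q_2-(a,b)$, which in actual units is $(\gamma(\bar s)-\bar s\rho_2,\ \rho_2)$. We need two facts.

**(F1)** *For each $z\in[0,1/2]$, some tight menu gives each low type $z$ times its direction, gives $(1,0)$ to $H_1$, and gives $(0,1)$ to $H_2$.*

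Give the low types utility zero, and give $H_1$ and $H_2$ the utilities $z\Gamma$ and $zs\Gamma$. Both low entries vanish at $Q_2$, and they are nonpositive on the low types because $s'\le s$. Their maximum is $z\Gamma$ at $H_1$ and $zs\Gamma$ at $H_2$. Each high entry is negative at all other types. Every constraint with positive flow is tight.

**(F2)** *Suppose the constraints with positive flow have slack at most $\delta$, or at most $\Gamma\delta$ for those leaving a high type. Then each low type gets $z$ times its direction, within $O(\delta)$, where $z=q_1(Q_2)$.*

The low utilities are at most $\delta$. The three constraints between low types then make each allocation parallel to its direction, within $O(\delta)$. The two constraints from $H_1$ give $|q_1(Q_3)-q_1(Q_2)|=O(\delta)$. The two from $H_2$ give $|q_2(Q_1)-q_2(Q_2)|=O(\delta)$.

### 6.3 The Revenue Gap

Let $\rho(v)$ be the controller's price plus the sum of the value vectors of all high helpers. It dominates all virtual values, so Lemma 1 applies. The bound $R$ is computable by linearity of expectation. Each helper is high with probability at most $4/\Gamma$. So $R=O(J\Lambda)$, and all helpers are low with probability at least $1/2$.

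*Suppose the instance is solvable.* Give a bidder the zero menu if some other bidder is a high helper. Otherwise use Lemma 5 and (F1), with level zero for inactive helpers. This is a feasible auction with tight menus.

The integrand of (2) is zero when no helper is high. It is $O(\Lambda)$ when exactly one is high, and $O(k\Lambda\Gamma)$ when $k\ge2$ are high. The expected number of pairs of high helpers is $O(J^2/\Gamma^2)$. Therefore
$$\mathrm{Rev}\ge R-O(J^2\Lambda/\Gamma).\tag{11}$$

*Now take any auction, with revenue $R-\eta$.* For a controller type $t$ and a vector $\tau$ of low helper types, let $z_j$ be the value $q_1(Q_2)$ in helper $j$'s menu. It does not depend on $\tau_j$. Let $\delta(\tau)$ be the sum over $t$ of the following quantities at the profile $(t,\tau)$:

- the slacks of all constraints with positive flow, in all bidders' menus, where those leaving high types are divided by $\Gamma$;
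- the amounts of item 1 given to inactive helpers;
- the unsold amounts of the two items.

Each quantity has weight at least $1/\mathrm{poly}(N,C)$ in (2), independently of $\Gamma$. This follows from Lemma 4, the flow bounds of Section 6.2, the deficit bound $g^2$, and the fact that prices are at least 1. So, conditioned on all helpers being low,
$$\mathbb E\,\delta(\tau)\le\mathrm{poly}(N,C)\,\eta .$$
By (F2), inactive helpers have level $O(\delta(\tau))$, and (6) holds within $O(J\delta(\tau))$.

Under this conditioning, the bits $m$ are uniform. For each $m$, average the controller's menus and the levels over the vectors $\tau$ with those bits. Slacks are linear and directions depend only on $m$, so the error bounds are averaged too. Since helpers are independent, each memory helper's averaged level still ignores her bit. Lemmas 6 and 3 now give a CubeLP candidate of violation at most $\mathrm{poly}\cdot\eta$.

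On the negative instances of Lemma 9, this forces $\eta\ge\eta_0$, for an explicit inverse polynomial $\eta_0$ that does not depend on $\Gamma$. Choose a polynomially large $\Gamma$ for which the error in (11) is at most $\eta_0/2$. It is then PSPACE-hard to distinguish optimal revenue at least $R-\eta_0/2$ from optimal revenue at most $R-\eta_0$. Since $R$ is polynomially bounded, Theorem 2 follows. ∎

## 7 Conclusion

For additive bidders with independent, finitely supported values, exact revenue maximization in dominant strategies takes polynomial time with one item and is EXP-complete with two. The Bayesian problem remains tractable on the same instances. If a bidder's two values may be correlated, even inverse-polynomial accuracy is PSPACE-hard.

Three questions remain. Does EXP-completeness hold for identically distributed values? Does it hold when every bidder has a constant number of types? Does Theorem 2 hold when values are also independent across items?
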